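\documentclass{article}
\usepackage{mathtools, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The Worst Case of John's Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
John's walk samples a convex body in $\R^n$ by proposing from the largest inscribed ellipsoid centered at the current point, scaled by a radius $r$. Gustafson and Narayanan took $r$ of order $n^{-5/2}$ and obtained a spectral gap of order at least $n^{-7}$, as well as mixing in $O(n^8\log n)$ steps from any polynomially central point. We show that all three exponents are optimal. For $Cn^{-5/2}\le r\le cn^{-1/2}$, the smallest possible acceptance probability is $\exp(-\Theta(n^{5/4}r^{1/2}))$, even at the center of mass. There is a single body on which the spectral gap is $O(n^{-7}\log^4 n)$ for every radius. Finally, for every radius there is a body with a polynomially central point from which the walk needs $\Omega(n^8/\log^6 n)$ steps.
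\end{abstract}

\section{Introduction}
The classical random walks for sampling a convex body $\mK\subset\R^n$, such as the Ball Walk \cite{KLS} and Hit and Run \cite{LV}, slow down when $\mK$ is badly rounded. Affine-invariant walks avoid this by fitting the proposal to the body. On a polytope with $m$ facets, the Dikin Walk \cite{KN} mixes from a warm start in $O(mn)$ steps. Chen, Dwivedi, Wainwright and Yu \cite{CDWY} used smoothed approximations of John's ellipsoids to obtain $n^{2.5}\,\mathrm{polylog}(m)$. Chen and Kook \cite{CK} recently lowered the exponent to $2$ for this and related metrics; see also Lu \cite{Lu}. John's walk, due to Gustafson and Narayanan \cite{GN}, uses the exact ellipsoids. It is defined on every convex body, and its only parameter is a radius $r\in(0,1]$. Call $x\in\mK$ \emph{$\eta$-central} if it divides every chord through it in a ratio between $\eta$ and $1/\eta$. For $r=cn^{-5/2}$, the following is proved in \cite{GN}. The conductance is at least $cn^{-7/2}$, so the spectral gap is at least $cn^{-7}$. Total variation distance $\epsilon$ is reached in $Cn^7\log(M/\epsilon)$ steps from an $M$-warm start. From an $\eta$-central point it is reached $Cn^7(n\log(n/\eta)+\log(1/\epsilon))$ steps after the first move, which is $O(n^8\log n)$ for polynomially small $\eta$ and $\epsilon$.

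The radius $n^{-5/2}$ comes from a very pessimistic estimate. A step of length $r$ can distort John's ellipsoid by about $(\sqrt n\,r)^{1/2}$ in some direction, and a distortion much above $1/n$ along the step itself can make the step irreversible. One would expect a random step to miss the bad direction. We ask whether it must. Can the ellipsoid contract by the largest possible amount along the very direction in which its center has moved, for almost all directions at once? We show that it can, and deduce that the exponents $5/2$ and $7$ cannot be improved. A second construction shows that the further factor of $n$ for a central start is also necessary. We know of no earlier lower bounds for this walk.

The closest earlier work is that of Lee, Shen and Tian \cite{LST} on the Metropolis-adjusted Langevin algorithm, which builds on Chewi et al.\ \cite{Chewi}. We take from them the plan of excluding large steps by a point at which nearly all proposals are rejected, and small steps by a slow coordinate. In their setting one may write down a hard potential directly. Here the proposal solves an optimization problem, and the work lies in finding bodies for which the solution behaves as required. That metrics defined by John's ellipsoids need not be smooth was observed by Matveev and Troyanov \cite{MT}.

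\medskip
\noindent{\bf Notation:}
The letters $c$ and $C$ stand for positive universal constants which may change from line to line, and $n$ is always sufficiently large. We write $\mB$ or $\mB^n$ for the Euclidean unit ball, $\pi$ for the uniform measure on $\mK$, and $\pi_T$ for the law of the walk after $T$ steps. The probability that a proposal made from $x$ is accepted is $\alpha(x)$.

\medskip
\noindent We prove the following three theorems.

\medskip
\noindent{\bf Theorem 1:}
For every $r\in(0,1]$ there is a convex body in $\R^n$ whose center of mass $x$ satisfies
$$\alpha(x)\le 2\exp\big(-c\min\{n^{5/4}r^{1/2},\,n\}\big).$$
Conversely, if $r\le cn^{-1/2}$, then $\alpha(x)\ge\exp(-Cn^{5/4}r^{1/2})$ at every interior point of every convex body.

\medskip
\noindent{\bf Theorem 2:}
There is a convex body $\mK_1\subset\R^n$ on which John's walk has spectral gap at most $Cn^{-7}\log^4n$ for every $r\in(0,1]$.

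\medskip
\noindent{\bf Theorem 3:}
There are convex bodies $\mK_1,\mK_2\subset\R^n$, with the origin $n^{-6}$-central in both, such that for every $r\in(0,1]$ the walk started at the origin of one of them satisfies
$$d_{TV}(\pi_T,\pi)\ge 1-C/n\qquad\text{for all } T\le cn^8/\log^6n.$$

\section{John's Ellipsoids and John's Walk}
This section fixes the definitions and collects the general facts that we need about the ellipsoids.

\subsection{John's Ellipsoids}
For $x$ in the interior of $\mK$, let $\mE_x=x+E_x\mB$, with $E_x\succ0$, be the ellipsoid of largest volume in $\mK\cap(2x-\mK)$. Equivalently, it is the largest ellipsoid in $\mK$ with center $x$. Put $\mE_x(r)=x+rE_x\mB$ and $\|h\|_x=|E_x^{-1}h|$. John's theorem for the symmetric body $\mK\cap(-\mK)$ takes the following form, once the signs of the contact points are chosen suitably.

\begin{thm}[John \cite{John}, Ball \cite{Ball}]\label{thm:john}
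Suppose $\mB\subset\mK$. Then $\mE_0=\mB$ if and only if there are unit vectors $u_i\in\partial\mK$ and weights $c_i>0$ with $\sum_ic_iu_iu_i^T=I$.
\end{thm}

In this case $\sum_ic_i=n$, and $\ip{u_i}{\cdot}\le1$ on $\mK$. Joining the contact points of two bodies shows that in their Cartesian product
\begin{equation}\label{eq:product}
\|(h,h')\|_{(x,x')}^2=\|h\|_x^2+\|h'\|_{x'}^2 .
\end{equation}
The next lemma extends the stability estimates of \cite{GN} to longer steps. We use their trace inequality, applied from both ends of the step.

\begin{lem}\label{lem:holder}
Let $\rho=\|y-x\|_x\le cn^{-1/2}$, and let $d_1,\dots,d_n$ be the singular values of $E_x^{-1}E_y$. Then $\sum_l(d_l-d_l^{-1})^2\le C\sqrt n\,\rho$ and $\prod_ld_l\le e^{\sqrt n\rho}$.
\end{lem}
\begin{proof}
By affine invariance take $x=0$ and $E_x=I$. Since $\mE_y\subset\mK$, we have $|E_yu_i|\le1-\ip{u_i}{y}$. The triangle inequality in $\ell^2$ with weights $c_i$ gives $(\sum d_l^2)^{1/2}\le\sqrt n+\rho$. The bound on the product follows from the arithmetic-geometric mean inequality. Exchanging $x$ and $y$ gives $(\sum d_l^{-2})^{1/2}\le\sqrt n+\rho/d$, where $d=\min_l d_l$. Squaring and adding,
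$$\sum_l(d_l-d_l^{-1})^2\le2\sqrt n\,\rho\,(1+d^{-1})+\rho^2(1+d^{-2}).$$
If $d\le1/2$, the left side is at least $9/(16d^2)$, which is impossible for small $c$. Thus $d>1/2$, and the claim follows.
\end{proof}

For the Euclidean ball the ellipsoids can be computed exactly.

\begin{lem}\label{lem:ball}
Let $\mK=\mB^m$ with $m\ge2$, and let $|y|=t\in(0,1)$. Then $\mE_y$ has a semi-axis $a$ along $y$ and semi-axes $b\ge a$ orthogonal to $y$, where
$$a^{-2}\ge1+\sqrt m\,t,\qquad \sqrt m\,at\le1-t^2,\qquad b^2\le1-t^2.$$
\end{lem}
\begin{proof}
Choose $\rho\in(0,1-t^2)$ with $(1-\rho)(1-\rho-t^2)=mt^2\rho$, and set $b^2=1-t^2/(1-\rho)$ and $a^2=\rho b^2$. Then $\sqrt m\,at=b^2-a^2=1-\rho-t^2$, and comparing coefficients gives
$$1-(t+a\xi)^2-b^2(1-\xi^2)=(b^2-a^2)(\xi-m^{-1/2})^2 .$$
So the ellipsoid with these axes lies in $\mB^m$. After it is mapped to the unit ball, its contact points are the unit vectors with first coordinate $m^{-1/2}$. The average of $uu^T$ over these vectors is $I/m$, so the ellipsoid is $\mE_y$ by Theorem \ref{thm:john}. Finally, $(1-\rho)^2\ge mt^2\rho^2$, whence $a^{-2}\ge1/\rho\ge1+\sqrt m\,t$.
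\end{proof}

\subsection{The Walk}
A step of John's walk from $x$ does nothing with probability $1/2$. Otherwise it proposes a uniform point $y\in\mE_x(r)$. The proposal is rejected if $\|y-x\|_y>r$, and is otherwise accepted with probability $\min(1,\vol\mE_x/\vol\mE_y)$. Accepted moves have a symmetric density with respect to Lebesgue measure, so the chain is reversible for $\pi$. With $X_0\sim\pi$ and $X_1$ the next state, its spectral gap is
$$\gap=\inf_{f}\frac{\E\,(f(X_1)-f(X_0))^2}{2\Var_\pi f},$$
where $f$ ranges over the nonconstant functions in $L^2(\pi)$.

\begin{lem}\label{lem:accept}
At every interior point $x$ we have $\gap\le\alpha(x)$. If $r\le cn^{-1/2}$, then also $\alpha(x)\ge\exp(-Cn^{5/4}r^{1/2})$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:holder}, $E_x$ is continuous in $x$. The condition $\|y-x\|_y\le r$ is closed, so $\alpha$ is upper semicontinuous by Fatou's lemma. The first claim follows by taking for $f$ the indicators of small balls about $x$.

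For the second, let $\epsilon=C(\sqrt n\,r)^{1/2}\le1/2$. By Lemma \ref{lem:holder}, $\|y-x\|_x\le(1-\epsilon)r$ implies $\|y-x\|_y\le r$. Hence $\alpha(x)\ge(1-\epsilon)^ne^{-\sqrt n\,r}$.
\end{proof}

\section{Analysis of the Radius and the Spectral Gap}\label{sec:trap}
The first construction starts from a cube. We tilt its positive facets slightly towards one another, and round the middle of each negative facet so that it follows the inscribed sphere. After a move from $0$ to $y$, the ellipsoid is held by the tilted facets with $y_i>0$, while its remaining contact points slide along the rounded patches. The tilts then add up to a contraction along $\sum_{y_i>0}e_i$. This direction has a correlation of constant order with almost every $y$.

\subsection{A Perturbed Cube}
We work in $\R^k$ with $k$ large. Let $0<\mu\le c$, and put
$$\lambda=\mu/k,\qquad\theta=\mu/\sqrt k,\qquad A=(1-\lambda)I+\lambda\one\one^T,\qquad a_i=A^{1/2}e_i .$$
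The $a_i$ are unit vectors with $\ip{a_i}{a_j}=\lambda$ for $i\ne j$.

\begin{lem}\label{lem:frame}
There is a universal $C_0$ with the following property. For each $S\subset\{1,\dots,k\}$ there are unit vectors $f_1,\dots,f_k$ with $|f_i-e_i|\le C_0\theta$, such that $f_i=a_i$ for $i\in S$, and each $f_j$ with $j\notin S$ is orthogonal to all the others.
\end{lem}
\begin{proof}
Let $H$ be the principal submatrix of $A^{-1}$ indexed by the complement of $S$. For $j\notin S$ set $f_j=\sum_{l\notin S}(H^{-1/2})_{jl}A^{-1/2}e_l$. These vectors are orthonormal, and they are orthogonal to $a_i$ for $i\in S$.

For matrices of size $l\le k$,
$$(aI+b\one\one^T)^p=a^pI+l^{-1}\big((a+lb)^p-a^p\big)\one\one^T .$$
Since $k\lambda$ is small, it follows that $A^{\pm1/2}$, $H$ and $H^{-1/2}$ all have the form $(1+O(\lambda))I+O(\lambda)\one\one^T$. Every coordinate of $f_i-e_i$ is therefore $O(\lambda+k\lambda^2)=O(\lambda)$, and $\sqrt k\,\lambda=\theta$.
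\end{proof}

Define
\begin{gather*}
U=\{a_1,\dots,a_k\}\cup\{u:\ |u|=1,\ |u+e_i|\le C_0\theta\text{ for some }i\},\\
\mP=\{z\in\R^k:\ \ip{u}{z}\le1\text{ for all }u\in U\}.
\end{gather*}
We trim $\mP$ in order to place its center of mass.

\begin{lem}\label{lem:centroid}
There is a convex body $\mQ$ with center of mass $0$ such that $\mP\cap2\mB\subset\mQ\subset\mP\cap4\mB$. In this body $\mE_0=\mB$.
\end{lem}
\begin{proof}
Let $v=\one/\sqrt k$, and let $\mQ_\tau=\mP\cap(\tau v+3\mB)$ for $|\tau|\le1$. These bodies satisfy the inclusions. They are invariant under permutations of the coordinates, so their centers of mass are multiples of $v$. Every $z\in4\mB$ with $\max_i|z_i|\le1/2$ lies in $\mP$, and such points fill a fraction $1-o(1)$ of $\tau v+3\mB$ as $k\to\infty$. The center of mass of $\mQ_{\pm1}$ is thus $\pm v+o(1)$. By continuity, some $\mQ_\tau$ has center of mass $0$. The last claim is Theorem \ref{thm:john} with the contact points $-e_i$.
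\end{proof}

\subsection{Contraction Along the Step}
Given a small constant $\delta>0$, call $y\in\R^k$ \emph{spread} if
$$\sum_{i:\,y_i>0}y_i\ge\tfrac14\sqrt k\,|y|\qquad\text{and}\qquad\#\{i:|y_i|\le\delta|y|/\sqrt k\}\le2\delta k .$$
By Chernoff bounds for a standard Gaussian vector, a uniformly random direction is spread with probability at least $1-e^{-c(\delta)k}$. The following is the main estimate of this section.

\begin{lem}\label{lem:contract}
There are universal $\delta,c_1,C_1>0$ with the following property. If $\mu\le c_1$, and $y$ is a spread interior point of $\mQ$ with $\sqrt k\,|y|\ge C_1\mu^2$, then
$$\|y\|_y^2\ge\Big(1+\frac{\mu}{40}-C_1\sqrt k\,|y|\Big)|y|^2 .$$
\end{lem}
\begin{proof}
Write $\rho=|y|$. We choose a large constant $C_2$, then $\delta$, and then $c_1$ and $C_1$. The constants in $O(\cdot)$ depend only on $C_0$. We may assume $\sqrt k\,\rho\le2/C_1$, since otherwise the claim is trivial. The hypotheses allow us to assume
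\begin{equation}\label{eq:small}
C_2\theta\le1,\qquad C_2\theta^2\le\delta\rho/\sqrt k .
\end{equation}
Apply Lemma \ref{lem:frame} with $S=\{i:y_i>0\}$. Put $g_i=f_i$ for $i\in S$, and $g_i=-f_i$ otherwise. Then $g_i\in U$ for every $i$. Let
$$t_i=1-\ip{g_i}{y}=1-|y_i|+O(\theta\rho),\qquad
\gamma_i=C_2\theta\rho+C_2\theta^2\,1_{\{|y_i|\le C_2\theta^2\}},$$
and $\tau_i=t_i-\gamma_i$. By \eqref{eq:small}, $|\tau_i-1|\le3\rho$. We compare $\mE_y$ with $y+\mF$, where
$$\mF=\Big\{h:\sum_i\ip{f_i}{h}^2/\tau_i^2\le1\Big\}.$$

We first show that $y+\mF\subset\mQ$. This ellipsoid lies in $2\mB$, so it suffices to check each constraint $u\in U$. Write $u=\sum_lb_lf_l$. The maximum of $\ip{u}{\cdot}$ on $y+\mF$ is
$$m(u)=\ip{u}{y}+\Big(\sum_lb_l^2\tau_l^2\Big)^{1/2}.$$
For some $i$, the vector $u$ is within $2C_0\theta$ of $g_i$ or of $-g_i$. The Gram matrix of the $f_l$ is at least $(1-\lambda)I$, so $b_i=\pm1+O(\theta)$ and $\sum_{l\ne i}b_l^2=O(\theta^2)$. Consequently
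$$m(u)\le\ip{u}{y}+\tau_i|b|+O(\theta^2\rho).$$
The identity $|u|^2=1$ reads
$$|b|^2=1+\lambda\sum_{l\in S}b_l^2-\lambda\Big(\sum_{l\in S}b_l\Big)^2 .$$
If $i\notin S$, this gives $|b|^2\le1+O(\lambda\theta^2)\le1+O(\theta\rho)$. If $i\in S$, the terms $b_i^2$ cancel. Since $\sum_{l\ne i}|b_l|=O(\sqrt k\,\theta)$, we then get $|b|^2\le1+O(\lambda\sqrt k\,\theta)=1+O(\theta^2)$. There are three cases.
\begin{enumerate}
\item If $u$ is near $g_i$ and $i\in S$, then $u=a_i=g_i$, and $m(u)=1-\gamma_i$.
\item If $u$ is near $g_i$ and $i\notin S$, then $m(u)\le1-\gamma_i+O(\theta\rho)$.
\item If $u$ is near $-g_i$, then $m(u)\le1-2|y_i|-\gamma_i+O(\theta\rho+\theta^2)$.
\end{enumerate}
For $C_2$ large, $m(u)\le1$ in each case. Hence $\vol\mE_y\ge\vol\mF$.

Next let $Lh=(\ip{g_i}{h}/t_i)_{i\le k}$. Since $g_i\in U$ and $\mE_y$ is symmetric about $y$, the ellipsoid $L(\mE_y-y)$ lies in $[-1,1]^k$. Its semi-axes $d_l$ therefore satisfy $\sum d_l^2\le k$. The volume comparison gives $\prod d_l\ge\prod(\tau_i/t_i)$. Using $(d-1)^2\le d^2-1-2\log d$, we obtain
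$$\sum_l(d_l-1)^2\le4\sum_i\gamma_i\le4C_2\big(\mu\sqrt k\,\rho+2\delta\mu^2\big).$$
The last step uses \eqref{eq:small} and the second condition for being spread. Taking $8C_2\delta\le400^{-2}$, we find $\max_ld_l\le1+\mu/200+400C_2\sqrt k\,\rho$. As $t_i\le1+\rho$,
\begin{equation}\label{eq:normlower}
\|y\|_y^2\ge\frac{|Ly|^2}{\max_ld_l^2}\ge\Big(1-\frac{\mu}{100}-(800C_2+2)\sqrt k\,\rho\Big)\sum_i\ip{f_i}{y}^2 .
\end{equation}

It remains to bound the sum. The matrix $\sum f_if_i^T$ is at least $(1-\lambda)I$, and it has the eigenvector $w=\sum_{i\in S}a_i$ with eigenvalue $1-\lambda+\lambda|S|$. Moreover $|w|^2\le(1+\mu)|S|$, and
$$\ip{w}{y}\ge\sum_{i\in S}y_i-C_0k\theta\rho\ge(\tfrac14-C_0\mu)\sqrt k\,\rho .$$
For $\mu$ small and $k$ large, it follows that
$$\sum_i\ip{f_i}{y}^2\ge(1-\lambda)\rho^2+\frac{\lambda\ip{w}{y}^2}{1+\mu}\ge\Big(1+\frac{\mu}{20}\Big)\rho^2 .$$
Substituting this in \eqref{eq:normlower} completes the proof.
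\end{proof}

\subsection{Acceptance and the Spectral Gap}
The negative term in Lemma \ref{lem:contract} matters for long steps. We offset it with a Euclidean ball, which will also supply a slow coordinate. For a small constant $\beta>0$, let $k=\lfloor\beta n\rfloor$, $m=n-k$, and
$$\mK(\mu)=\mQ\times\mB^m .$$
The origin is the center of mass of $\mK(\mu)$. It is $\frac15$-central, because $\mB\subset\mQ\subset4\mB$.

\begin{thm}\label{thm:trap}
If $\mu\le c_1$ and $C\mu^2n^{-1/2}\le r\le1$, then $\alpha(0)\le2e^{-cn\mu}$ in $\mK(\mu)$.
\end{thm}
\begin{proof}
By \eqref{eq:product}, the proposal $(y,y')$ is uniform in $r\mB^n$. Let $R$ be its Euclidean norm. Outside an event of probability $e^{-cn}$, the vector $y$ is spread, $R\ge r/2$, and $\beta/2\le|y|^2/R^2\le2\beta$. Then $\sqrt k\,|y|\ge C_1\mu^2$. By \eqref{eq:product} and Lemmas \ref{lem:ball} and \ref{lem:contract}, the squared length of the step, measured at the proposed point, is at least
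$$R^2+\frac{\mu}{40}|y|^2-C_1\sqrt k\,|y|^3+\sqrt m\,|y'|^3\ge\Big(1+\frac{\beta\mu}{80}\Big)R^2,$$
provided $\beta$ is small enough in terms of $C_1$. Acceptance thus requires $R^2\le r^2/(1+\beta\mu/80)$. This has probability $(1+\beta\mu/80)^{-n/2}$.
\end{proof}

We can now deduce the first two main theorems.

\begin{proof}[Proof of Theorem 1]
Apply Theorem \ref{thm:trap} with $\mu=c\min\{(\sqrt n\,r)^{1/2},1\}$. The converse is in Lemma \ref{lem:accept}.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Let $\mK_1=\mK(\mu)$ with $\mu=Cn^{-1}\log n$. By Theorem \ref{thm:trap},
\begin{equation}\label{eq:stuck}
\alpha(0)\le n^{-10}\qquad\text{whenever } r\ge r_*:=Cn^{-5/2}\log^2n .
\end{equation}
For these radii, Lemma \ref{lem:accept} gives $\gap\le n^{-10}$.

For $r\le r_*$, take $f(y,y')=\log(1-|y'|^2)$. Under $\pi$, the variable $m(1-|y'|^2)/2$ converges in law to a standard exponential, so $\Var_\pi f\ge c$. In the notation of Lemma \ref{lem:ball}, a proposal changes $y'$ by a vector of length at most $rb$. Its component along $y'$ is $ra\xi$, where $\xi$ is one coordinate of a uniform point of $\mB^n$. By that lemma, the relative change in $1-|y'|^2$ is at most $2r|\xi|/\sqrt m+r^2$. Since $\E\xi^2=1/(n+2)$,
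$$\gap\le C(r^2n^{-2}+r^4)\le Cn^{-7}\log^4n .$$
\end{proof}

\begin{cor}
Fix any radius. Suppose that on $\mK_1$, for every $\epsilon\in(0,1)$, the walk is within $\epsilon$ of $\pi$ after $\lceil T_0\log(2/\epsilon)\rceil$ steps from every $2$-warm start. Then $T_0\ge cn^7/\log^4n$.
\end{cor}
\begin{proof}
Let $P$ be the transition operator, whose spectrum lies in $[0,1]$. Let $f$ be bounded, with mean $0$ and variance $1$. The start with density $1+f/\|f\|_\infty$ gives $\ip{f}{P^Tf}\le C_fe^{-T/T_0}$ for all $T$. By Jensen's inequality, $\ip{f}{Pf}^T\le\ip{f}{P^Tf}$. Letting $T\to\infty$ yields $\gap\ge1-e^{-1/T_0}$.
\end{proof}

\section{Analysis of a Central Start}
In view of \eqref{eq:stuck}, it remains to treat small radii. We reuse letters from Section \ref{sec:trap} with new meanings. Throughout this section,
$$r\le n^{-2},\qquad N=n-3,\qquad \ell=r/N,\qquad F=C_3\log n,$$
where the constant $C_3$ is fixed in the proof of Theorem \ref{thm:channel}. All $o(1)$ terms are uniform in $r$ and in the position.

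We build a body in which three coordinates $y=(q,s)\in\R\times\R^2$ move by about $\ell$ per step. The volume of the fibers over $y$ pushes $q$ forward at speed about $F\ell^2$, along a channel of length about $N/F$ which runs close to the boundary. The walk could cover this distance much faster by moving away from the boundary, where its steps are longer. To prevent this, we corrugate the wall so that forward motion itself pushes $s$ back to $0$.

\subsection{The Channel}
We identify $\R^2$ with $\{0\}\times\R^2\subset\R^3$, and write $e=(0,1)\in\R^2$ and $e_q=(1,0,0)$. For $j=1,\dots,5$, let $\varphi_j=2\pi j/5$, $\nu_j=\sin\varphi_j$, and
$$a_j=(-\nu_j,1),\qquad v_j=(-\nu_j,10-\nu_j^2/2),\qquad b_j=10+\nu_j^2/2 .$$
The $\nu_j$ are distinct, no two of the $v_j$ are parallel, and
\begin{equation}\label{eq:av}
\ip{a_i}{v_j}=b_i-\tfrac12(\nu_i-\nu_j)^2\ge8 .
\end{equation}
Let $v_j^\perp$ be a unit vector orthogonal to $v_j$. Fix a smooth function $\chi\ge0$ which vanishes exactly on $(-\infty,0]$. For a small constant $\varepsilon$ and a large constant $H$, define
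$$\frac1{p_j(q)}=\frac1{b_j}+\varepsilon\sin(q+2\varphi_j),\qquad
\frac1{\delta_j(q)}=1+H\chi(\cos(q+2\varphi_j)),$$
$$D_j(q,s)=p_j(q)+\ip{a_j}{s}-\varepsilon\Big(\sqrt{\delta_j(q)^2+\ip{v_j^\perp}{s}^2}-\delta_j(q)\Big).$$
The five curves $D_j(q,\cdot)=0$ are the walls of the cross-section at $q$. A wall becomes more sharply curved while it is approaching $s=0$. Set $d_j=D_j/b_j$. By \eqref{eq:av},
\begin{equation}\label{eq:ray}
d_j(y-\tau v_j)=d_j(y)-\tau .
\end{equation}
Finally, let
$$u_j=\log d_j,\quad G=\frac1{20}\sum_j\nabla u_j\nabla u_j^T,\quad V=G^{-1}e_q,\quad W(q,s)=s^TG_{ss}(q,0)s,$$
where subscripts on $G$ denote blocks. All of these functions are $2\pi$-periodic in $q$. The field $V$ will be the direction of the drift.

\begin{lem}\label{lem:channel}
There are universal $\varepsilon,H,\sigma>0$ such that the following hold whenever $|s|\le3\sigma$.
\begin{enumerate}
\item[(a)] $d_j(y)>0$, and $D_i(y-d_j(y)v_j)>0$ for $i\ne j$.
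\item[(b)] $G(y)\succ0$, and $\ip{\nabla W(y)}{V(y)}\le-c|s|^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Uniformly in $H$, we have $d_j=1+O(\varepsilon+|s|)$ and
$$D_i(y-d_jv_j)=\tfrac12(\nu_i-\nu_j)^2+O(\varepsilon+|s|).$$
This gives (a) for small $\varepsilon$ and $\sigma$. We now fix $\varepsilon$.

Write $c_j=\cos(q+2\varphi_j)$. At $s=0$,
$$\partial_qu_j=-\varepsilon p_jc_j,\qquad\nabla_su_j=\frac{a_j}{p_j},\qquad
\nabla_s^2u_j=-\frac{a_ja_j^T}{p_j^2}-\frac{\varepsilon}{\delta_jp_j}v_j^\perp(v_j^\perp)^T .$$
Since $\sum c_j=\sum c_j\nu_j=0$, we have $G_{sq}(q,0)=-\frac{\varepsilon}{20}\sum c_ja_j=0$. The two diagonal blocks of $G(q,0)$ are positive definite and do not depend on $H$. Differentiating in $s$ gives $G_{sq}(q,s)=J(q)s+O(|s|^2)$, where
$$J(q)=J_0(q)+\frac{\varepsilon^2H}{20}\sum_jc_j\chi(c_j)\,v_j^\perp(v_j^\perp)^T$$
and $J_0$ does not depend on $H$. The five angles $q+2\varphi_j$ are equally spaced, so at least two of the $c_j$ are positive. The last sum is therefore positive definite, uniformly in $q$ by periodicity.

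Now $V=V_q\,(1,-G_{ss}^{-1}G_{sq})$ with $V_q=(G^{-1})_{qq}>0$. Hence
$$\ip{\nabla W}{V}=V_q\Big(s^T\big(\partial_qG_{ss}(q,0)-2J(q)\big)s+O(|s|^3)\Big).$$
We obtain (b) by taking $H$ large, and then $\sigma$ small.
\end{proof}

\subsection{The Body and Its Ellipsoids}
We attach a paraboloid to each direction $v_j$, in the manner of a real Siegel domain \cite{Vinberg}. Write points of $\R^n$ as $(q,t,z)\in\R\times\R^2\times\R^N$. Split $z$ into five blocks $z_j\in\R^{m_j}$ with $|m_j-N/5|\le1$. For a large constant $\Lambda$, put
$$\omega(q)=1+\frac{Fq}{N},\qquad s=t-\Lambda q^2e-\sum_j\frac{|z_j|^2}{\omega(q)}v_j,\qquad\zeta=\frac{z}{\omega(q)},$$
$$\mK_\infty=\{(q,t,z):\ \omega(q)\ge\tfrac12,\ D_i(q,s)\ge0\text{ for all }i\}.$$
This set is convex. Indeed, writing the square root as a maximum of linear forms exhibits $D_i$ as a minimum of functions $\psi(q)+\ip{a}{s}$ with $|\psi''|\le C$ and $|a-a_i|\le\varepsilon$. Here $\ip{a}{e}\ge1/2$ and $\ip{a}{v_j}>0$. Since $|z_j|^2/\omega(q)$ is convex, each such function is concave in $(q,t,z)$ once $\Lambda$ is large. We also see that each $D_i$ is concave in $s$ and increases in the direction $e$.

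In the coordinates $(y,\zeta)$, Lebesgue measure is $\omega(q)^Ndy\,d\zeta$. The translation $\zeta\mapsto\zeta+\zeta^0$, with $y$ fixed, is the map
$$z\mapsto z+\omega(q)\zeta^0,\qquad t\mapsto t+\sum_j\big(2\ip{z_j}{\zeta_j^0}+\omega(q)|\zeta_j^0|^2\big)v_j .$$
This is a volume-preserving affine automorphism of $\mK_\infty$. So is any orthogonal transformation of a block $z_j$. It thus suffices to find the ellipsoids at points $x=(q,t,0)$. Near such a point, we describe $(q',t',z)$ by the affine coordinates $(\Delta,z)$, where
$$\Delta=\big(q'-q,\ t'-t-2\Lambda q(q'-q)e\big)\in\R^3 .$$
The $y$-coordinate of this point is
\begin{equation}\label{eq:yprime}
y'=y+\Delta-\Lambda\Delta_q^2e-\sum_j\frac{|z_j|^2}{\omega(q')}v_j .
\end{equation}

\begin{lem}\label{lem:ellipsoid}
On $\Omega=\{|q|\le N/(3F),\ |s|\le2\sigma\}$ there are functions $G_n$ and $\beta_j$, with $G_n-G\to0$ and $\beta_j-d_j\to0$ in $C^2(\Omega)$, such that the largest ellipsoid in $\mK_\infty$ centered at the point with coordinates $(y,0)$ is
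$$N\Delta^TG_n(y)\Delta+\sum_j\frac{|z_j|^2}{\omega(q)\beta_j(y)}\le1 .$$
\end{lem}
\begin{proof}
The matrices $E\succ0$ with $x+E\mB\subset\mK_\infty$ form a convex set, on which $\log\det E$ is strictly concave. By averaging over the orthogonal groups of the blocks, it is enough to find a local maximum of the volume among the inscribed ellipsoids of the form
$$\Delta^TM^{-1}\Delta+\sum_j\frac{|z_j|^2}{\omega(q)\beta_j}\le1 .$$
Let $M\succ0$ be small, and put $\kappa=F/(N\omega(q))$. Fix $\Delta$, and let $\hat y=y+\Delta-\Lambda\Delta_q^2e$. As $z$ ranges over the corresponding slice of the ellipsoid, \eqref{eq:yprime} shows that $y'$ ranges over the convex hull of $\hat y$ and the points $\hat y-\tau_jv_j$, where
$$\tau_j=\beta_j(1-\Delta^TM^{-1}\Delta)/(1+\kappa\Delta_q).$$
By \eqref{eq:ray}, Lemma \ref{lem:channel}(a) and concavity in $s$, the slice lies in $\mK_\infty$ if and only if $\tau_j\le d_j(\hat y)$ for all $j$. So the ellipsoid is inscribed exactly when, for all $j$,
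$$\log\beta_j\le B_j(M):=\min_{\Delta^TM^{-1}\Delta<1}\big[U_j(\Delta)-\log(1-\Delta^TM^{-1}\Delta)\big],$$
where $U_j(\Delta)=u_j(\hat y)+\log(1+\kappa\Delta_q)$.

For small $M$ the bracket is strictly convex. Its minimizer is $\Delta=Mw$, where
$$\nabla U_j(Mw)+\frac{2w}{1-w^TMw}=0 .$$
By the implicit function theorem, $w$ is smooth in $(y,\kappa,M)$ for all small $\kappa$ and all small symmetric $M$, and equals $-\frac12\nabla U_j(0)$ at $M=0$. Hence $B_j=U_j(Mw)-\log(1-w^TMw)$ is smooth as well, and
$$B_j(M)=u_j(y)-\tfrac14\nabla U_j(0)^TM\nabla U_j(0)+O(\|M\|^2),$$
with $\nabla U_j(0)=\nabla u_j(y)+\kappa e_q$.

Put $M=A/N$. Up to terms independent of $A$, twice the logarithm of the best volume is
$$\log\det A+\sum_j\frac{m_j}{N}\cdot N\big(B_j(A/N)-u_j(y)\big).$$
This extends smoothly to the parameter values $1/N=0$, $\kappa=0$, $m_j/N=1/5$. There it equals $\log\det A-\tr(G(y)A)$, which has a nondegenerate maximum at $A=G(y)^{-1}$. The implicit function theorem gives a local maximum $A$ depending smoothly on $y$ and the parameters. Both uses of that theorem are uniform in $y$, by periodicity. Set $G_n=A^{-1}$ and $\beta_j=\exp B_j(A/N)$. The convergence follows because $\kappa\to0$ in $C^2(\Omega)$.
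\end{proof}

\subsection{The Drift of One Step}
Rejections contribute more to the mean of a step than the drift that we are looking for. We therefore extract the drift from detailed balance. Let $\Omega_0=\{|q|\le N/(4F),\ |s|\le\sigma\}$.

\begin{lem}\label{lem:step}
Let $h$ and $h_\zeta$ be the increments of $y$ and $\zeta$ in one step of John's walk on $\mK_\infty$, from a point with $y\in\Omega_0$. Then $|h|,|h_\zeta|\le Cr$, and
$$\E h_\zeta=0,\qquad\E|h|^2\le C\ell^2,\qquad\E h=\frac{F\ell^2}{4\omega(q)}\big(V(y)+o(1)\big).$$
\end{lem}
\begin{proof}
We may start from $\zeta=0$. The bounds on $|h|$ and $|h_\zeta|$ follow from Lemma \ref{lem:ellipsoid}, and $\E h_\zeta=0$ by the symmetry $z\mapsto-z$.

Write the proposal as
$$y'=y+\ell g,\qquad z_j=r\sqrt{\omega(q)\beta_j(y)}\,\xi_j .$$
By \eqref{eq:yprime}, $|g|\le C\sqrt N$. Put $R=|\xi|^2$, $\vartheta_j=|\xi_j|^2/R$, $\bar v=\sum_j\vartheta_j\beta_j(y)v_j$, and $\varrho=\omega(q)/\omega(q')$. With $|v|_G^2=v^TGv$, the proposed point lies in the current ellipsoid of radius $r$ if and only if
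\begin{equation}\label{eq:forward}
R+\frac1N\big|g+\Lambda\ell g_q^2e+rNR\varrho\,\bar v\big|^2_{G_n(y)}\le1 .
\end{equation}
The translation which takes the proposed point to $(y',0)$ gives the current point the $z$-coordinate $-\varrho z$. The reverse condition is therefore
\begin{equation}\label{eq:reverse}
R\varrho^3\sum_j\vartheta_j\frac{\beta_j(y)}{\beta_j(y')}+\frac1N\big|{-g}+\Lambda\ell g_q^2e+rNR\varrho^2\bar v\big|^2_{G_n(y')}\le1 .
\end{equation}
We have $rN\le1/n$, $N\ell=r$ and $\ell|g|^2\le Cr$. The functions $G_n$, $\log\beta_j$ and $\log\omega$ are bounded in $C^2(\Omega)$. Hence for $R\in[0,1]$, both left sides have the form
$$R+\frac1N\big(g^TG_n(y)g+\mathrm{err}\big),$$
where $\mathrm{err}$ and its first derivatives in $R$ and $y$ are $O((1+|g|^2)/n)$. In particular, both have derivative $1+O(1/n)$ in $R$. Together they define an interval $0\le R\le R_*(y,g,\vartheta)$, where we set $R_*=0$ if the interval is empty. It follows that
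$$R_*=\Big(1-\frac1N\Big[g^TG_n(y)g+O\Big(\frac{1+|g|^2}{n}\Big)\Big]\Big)_+,$$
and that $R_*$ is Lipschitz in $y$ with constant $C(1+|g|^2)/N$.

Let $v(y)$ be the volume of the ellipsoid in Lemma \ref{lem:ellipsoid}. Integrating over $\xi$ in polar coordinates, the density of $g$ on the event that the proposal is accepted is
$$p(y,g)=\frac{\vol\mB^N}{N^{3/2}\vol\mB^{N+3}}\sqrt{\det G_n(y)}\,\min\Big(1,\frac{v(y)}{v(y+\ell g)}\Big)\,\E_\vartheta\big[R_*^{N/2}\big].$$
The first factor tends to $(2\pi)^{-3/2}$, and the law of $\vartheta$ does not depend on $y$. The first two derivatives of $\log v$ are $O(N)$. So the logarithm of the volume ratio and its gradient in $y$ are $O(N\ell|g|)=o(1)$. Also $R_*^{N/2-1}\le Ce^{-c|g|^2}$. For $y$ and $\tilde y$ within distance $\sigma/2$ of $\Omega_0$, we conclude that
\begin{equation}\label{eq:lip}
p(y,g)\le Ce^{-c|g|^2},\qquad|p(y,g)-p(\tilde y,g)|\le Ce^{-c|g|^2}|y-\tilde y| .
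\end{equation}
Moreover, for bounded $g$, the function $p(y,g)$ differs by $o(1)$ from the centered Gaussian density with covariance $G(y)^{-1}$. Thus $\E|h|^2\le C\ell^2$, and
\begin{equation}\label{eq:cov}
\int gg^Tp(y,g)\,dg=G(y)^{-1}+o(1).
\end{equation}

Accepted moves have a symmetric density with respect to $\omega^Ndy\,d\zeta$, and this density is invariant under translations of $\zeta$. Integrating out the increment of $\zeta$ gives
$$p(y,g)=\Big(1+\frac{f\ell g_q}{N}\Big)^Np(y+\ell g,-g),\qquad f=\frac{F}{\omega(q)} .$$
On the support of $p$ we have $f\ell|g|=o(1)$, and also $f^2\ell\le1$. By \eqref{eq:lip},
$$p(y,g)-p(y,-g)=f\ell g_q\,p(y,-g)+O(\ell e^{-c|g|^2}).$$
Multiply by $g/2$, integrate, and use \eqref{eq:cov}. Since $f\to\infty$, the result is $\int g\,p(y,g)\,dg=\frac12f\ell\,(V(y)+o(1))$. A proposal is made with probability $1/2$, so $\E h$ is $\ell/2$ times this integral.
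\end{proof}

\subsection{Slow Mixing of John's Walk}
We now truncate, setting $\mK_2=\mK_\infty\cap n^5\mB$. This body contains $c\mB$, so the origin is $n^{-6}$-central. We confine the walk with an exponential Lyapunov function, as in Hajek's drift analysis \cite{Hajek}.

\begin{thm}\label{thm:channel}
For every $r\le n^{-2}$, John's walk started at the origin of $\mK_2$ satisfies $d_{TV}(\pi_T,\pi)\ge1-C/n$ for all $T\le cn^3/(r\log n)^2$.
\end{thm}
\begin{proof}
Let $\mR=\{y\in\Omega_0,\ |\zeta|\le n^2\}$. At points with $y\in\Omega$ and $|\zeta|\le2n^2$, the ellipsoids of $\mK_\infty$ lie in $Cn^4\mB$. They are therefore also the ellipsoids of $\mK_2$, and the two walks agree up to and including their exit from $\mR$. The translates of $\mR$ under $t\mapsto t+3\sigma ie$, for $0\le i<n$, are disjoint subsets of $\mK_2$. Hence $\pi(\mR)\le1/n$. It suffices to show that, with probability $1-C/n$, the walk on $\mK_\infty$ stays in $\mR$ for $T\le c_2N/(F\ell)^2$ steps, where $c_2\le1$ is a small constant. We stop this walk when $y$ first leaves $\Omega_0$.

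First consider $s$. Let $Z=\exp(\gamma FW)$. We have $|\nabla W|\le C|s|$ and $F|h|=o(1)$. Taylor's formula and Lemmas \ref{lem:channel}(b) and \ref{lem:step} give, for $y\in\Omega_0$,
$$\frac{\E Z(y+h)}{Z(y)}-1\le\gamma F^2\ell^2\big(-c|s|^2+C\gamma|s|^2+o(1)\big).$$
Fix $\gamma>0$ with $C\gamma\le c/2$. Fix also $w_0>0$ such that $|s|>\sigma$ implies $W>2w_0$. Neither choice depends on $C_3$. Where $W\ge w_0$, the expected increment of $Z$ is negative. Elsewhere it is at most $F^2\ell^2e^{\gamma Fw_0}$. Thus $\E Z(y_T)\le1+Ne^{\gamma Fw_0}$, and Markov's inequality gives
$$\mathbb{P}(|s_T|>\sigma)\le(1+N)e^{-\gamma Fw_0}\le1/n,$$
on choosing $C_3=2/(\gamma w_0)$.

Next consider $q$. Its accumulated drift is at most $CF\ell^2T\le N/(8F)$ in absolute value, if $c_2$ is small. Its martingale part has variance at most $C\ell^2T\le CN/F^2$. By Chebyshev's inequality, $|q_T|>N/(4F)$ has probability at most $C/n$.

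Finally, $\zeta$ is a martingale with $\E|\zeta_T|^2\le Cr^2T\le Cn^3$. By Doob's inequality, its norm exceeds $n^2$ by time $T$ with probability at most $C/n$. Outside these three events, the walk has not left $\mR$.
\end{proof}

This gives our last main theorem.

\begin{proof}[Proof of Theorem 3]
If $r\ge r_*$, then by \eqref{eq:stuck} the walk on $\mK_1$ stays at the origin for $n^8$ steps with probability at least $1-n^{-2}$. If $r\le r_*$, then Theorem \ref{thm:channel} applies to $\mK_2$, and $n^3/(r\log n)^2\ge cn^8/\log^6n$.
\end{proof}

\section{Conclusion}
Together with the upper bounds of \cite{GN}, our results determine the worst case of John's walk up to logarithmic factors. With the best radius depending only on the dimension, the relaxation time is $n^7$, and the mixing time from a polynomially central point is $n^8$. With any radius $n^{-5/2+\epsilon}$, the walk can wait a superpolynomial time for its first move from the center of mass. For the radius used in \cite{GN}, Theorem \ref{thm:channel} leaves only the gap between $n^8/\log^2n$ and $n^8\log n$.

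The starting point in $\mK_2$ is only shown to be polynomially central, and we do not know whether $n^8$ steps can be needed from the center of mass when the radius is small. Our bounds also concern a radius that is fixed in advance. They do not cover adaptive radii, or the time to reach a fixed accuracy from an $O(1)$-warm start with a radius tuned to that task.

\end{document}
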